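# Per-Sample Membership Inference Vulnerability of Least Squares without Gaussian Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Dorseuil, Atif and Cappé showed that, in Gaussian linear regression, loss-based membership inference against a fixed point is governed by the point's leverage and structural error. We ask: *do these two numbers still suffice when the data are not Gaussian and the attacker reads every parameter?* We prove that they do when the features satisfy a Poincaré inequality and the noise has finite fourth moment and weighted Fisher information. For every target and every dimension $p\le\gamma n$, $\gamma<1$, the optimal white-box advantage equals that of an explicit test between two univariate Gaussians, up to a relative error $O(n^{-1/2})$ and an exponentially small term. The whole trade-off curve is approximated at the same rate, and this rate is sharp. Up to this error, the optimal attack uses a single prediction, but it is not a loss threshold. We also treat heterogeneous populations, where a second leverage is needed, and show that the result fails if the attacker sees the other training features.

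## 1 Introduction

A membership inference attack (MIA) decides whether a given point was used to train a model [2, 3]. Its success varies greatly across points, and measuring it point by point usually requires many shadow models [4]. Dorseuil, Atif and Cappé [1] proposed a score computed from one model. They justify it in linear regression with Gaussian features and Gaussian noise, where the law of the target's loss depends on the target only through its population leverage and its structural error.

For an auditor, that analysis leaves three gaps. It rests on the Wishart distribution, so it needs Gaussian data. It covers attackers who see the loss, so it gives no upper bound on the leakage of a released model. Finally, its trade-off curve is obtained by replacing a chi-square variable with its mean, without an error bound.

A central limit theorem for predictions does not close these gaps. A white-box attacker may apply any measurable function to a vector whose dimension is comparable to the sample size. With discrete data such an attacker can be perfect. With smooth data, conditioning on the design can give the wrong answer.

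We work directly with the likelihood ratio of the full parameter vector. One integration by parts in the features produces its leading term, and a second one, in the noise, controls the remainder.

After reviewing earlier work, we state the main theorem in Section 3 and compare it with [1]. Section 4 extends it to data with unequal covariances and noise levels. Section 5 shows that the rate and the threat model cannot be improved in general.

## 2 Related Work

**Per-Sample Vulnerability.** Besides [1], the closest work is that of Azize and Basu [9]. They find the limiting optimal attack on a fixed target for the empirical mean of a product distribution. They suggest an extension to estimating equations through influence functions and leave its rigorous form open. We settle the least-squares case under the assumptions below, including proportional dimension. Michel, Basu and Kaufmann [10] obtain a product of squared residual and leverage for gradient updates in Gaussian regression. Tan et al. [7, 8] analyze optimal single-query attacks on high-dimensional linear and logistic models with Gaussian features.

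**White-Box and Black-Box Access.** Sablayrolles et al. [5] show that the loss suffices when the parameters follow a Gibbs law. Suri et al. [6] argue that it does not suffice for stochastic gradient descent. Here the learner is deterministic and all randomness comes from the data.

**High-Dimensional Regression and Stein's Method.** Leave-one-out methods describe the risk, residuals and influences of high-dimensional estimators [11, 12], but do not bound the power of arbitrary tests. We use the existence of Stein kernels under a Poincaré inequality [13] and the link between Stein kernels and scores [14]. Integration by parts in a Gaussian design is used in [15]. The Jacobian in our likelihood ratio is the one familiar from objective perturbation [16]. Lemma 4.2 is an instance of the barrier method [17, 18] with the regularizing shifts of [19], and we claim no novelty for it.

## 3 Membership Vulnerability in Non-Gaussian Linear Regression

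### 3.1 Setting and Notation

The background sample consists of $n$ points with $Y_j=X_j^\top\theta+\xi_j$. The design $X\in\mathbb R^{n\times p}$ is independent of the noise $\xi$. The target $(x,y)$ is fixed, with $x\neq0$ and structural error $\varepsilon=y-x^\top\theta$. Unlike [1], we do not count it in $n$.

The least-squares estimator $\hat\theta$ is fitted without the target (OUT) or with it (IN). The attacker knows the target and the data distribution, including $\theta$, and observes $\hat\theta$. Let $q_{\rm out},q_{\rm in}$ be the densities of $w=\hat\theta-\theta$. The residual at the target is
$$e=e(w)=\varepsilon-x^\top w=y-x^\top\hat\theta .$$

For a prior probability $\pi$ of IN, the error of the best attack is
$$R(\pi)=\int\min\{\pi q_{\rm in},(1-\pi)q_{\rm out}\}.$$
The optimal advantage is $\mathrm{Adv}=1-2R(1/2)$. The trade-off $\beta(\alpha)$ is the least false negative rate at false positive rate at most $\alpha$.

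Fix $K\ge1$ and $\gamma\in(0,1)$. We use two assumptions.

**(A1)** The $X_j$ are independent and centered, have densities, and satisfy $\operatorname{Var}F(X_j)\le K\,\mathbb E|\nabla F(X_j)|^2$ for locally Lipschitz $F$.

**(A2)** The $\xi_j$ are independent and centered, with absolutely continuous densities $g_j$. The scores $\psi_j=-(g_j'/g_j)(\xi_j)$ satisfy $\mathbb E[\xi_j^4+(1+\xi_j^4)\psi_j^2]\le K$.

Assumption (A1) allows dependent coordinates and discontinuous densities. It covers the uniform law on a cube, strongly log-concave laws, and centered Lipschitz images of Gaussian vectors that have a density. Assumption (A2) covers Laplace and logistic noise, finite Gaussian mixtures, and Student laws with more than four degrees of freedom.

In this section the features have identity covariance and the noise has variance one. A general pair $(\Sigma,\sigma^2)$ reduces to this case by whitening the features and dividing the responses by $\sigma$. The population leverage $\bar h=x^\top\Sigma^{-1}x$ is unchanged by this reduction.

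### 3.2 The Optimal White-Box Attack

Put
$$a=\frac{\bar h}{n-p},\qquad \nu=\min\{1,\ |\varepsilon|\sqrt a+a\}.$$
The *reference problem* is the one-dimensional test
$$\text{OUT}:\ e\sim\mathcal N(\varepsilon,a),\qquad \text{IN}:\ e\sim\mathcal N\Big(\frac{\varepsilon}{1+a},\frac{a}{(1+a)^2}\Big).\tag{1}$$
Denote its Bayes error, advantage and trade-off by $R^*$, $\mathrm{Adv}^*$ and $\beta^*$. Its likelihood ratio is
$$L=(1+a)\exp\{\varepsilon e-(1+a/2)e^2\}.\tag{2}$$
Viewing $L$ as a function of $w$, we compare the true and reference problems through
$$\mathcal D=\int\frac{|q_{\rm in}-Lq_{\rm out}|}{1+L},\qquad \eta=\mathcal D+\sup_\pi|R(\pi)-R^*(\pi)|.\tag{3}$$

**Lemma 3.1 (What $\eta$ Controls).** For every $\pi\in(0,1)$ and $\alpha\ge0$:

1. The attack that declares IN when $\pi L>1-\pi$ has error at most $R(\pi)+\mathcal D$.
2. $|R(\pi)-\mathbb E_{\rm out}\min\{\pi L,1-\pi\}|\le\mathcal D$.
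3. $\beta(\alpha)\ge\beta^*(\alpha+\eta)-\eta$ and $\beta^*(\alpha)\ge\beta(\alpha+\eta)-\eta$.

The third item is the usual duality between Bayes errors and trade-off curves [20]. We can now state the main result.

**Theorem 3.2 (Universality of the Optimal Attack).** Assume (A1), (A2), identity covariance, unit noise variance and $p\le\gamma n$. There is $C=C(K,\gamma)$ such that, for every target,
$$\eta\le C\Big(\frac{\nu}{\sqrt n}+e^{-n/C}\Big).$$

Up to this error, the pair $(\bar h,\varepsilon)$ determines the power of the best attack, and the single prediction $x^\top\hat\theta$ attains it. The target may have any norm, direction and label. The factor $\nu$ keeps the bound informative in fixed dimension, where the advantage itself is typically of order $n^{-1/2}$.

### 3.3 The Generalization Gap and Loss Thresholds

The expected loss gap in (1) is $\Gamma=(\varepsilon^2+a)\{1-(1+a)^{-2}\}$. This is the formula of [1, Proposition 3.4] with its chi-square variable set to $n-p$.

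**Corollary 3.3 (Advantage and Gap).** Under the assumptions of Theorem 3.2,
$$|\mathrm{Adv}-\mathrm{Adv}^*|\le C\Big(\frac{\mathrm{Adv}^*}{\sqrt n}+e^{-n/C}\Big),\qquad \mathrm{Adv}^*\asymp\nu\asymp\min\{1,\sqrt\Gamma\},$$
with absolute constants in the last two comparisons.

The gap that the scores of [1] are designed to estimate therefore controls the strongest white-box attack from above and below. The form of that attack, however, needs a correction.

**Proposition 3.4 (Loss Thresholds Are Suboptimal).** The Neyman–Pearson tests for (1) declare IN when $|e-\varepsilon/(2+a)|\le t$. If $\varepsilon\ne0$, every loss threshold with false positive rate in $(0,1)$ is strictly suboptimal. If $\varepsilon^2>a$, the likelihood ratio of the loss $e^2$ is not monotone, and small thresholds are suboptimal even among attacks that see only the loss.

Corollary 3.3 of [1] assumes this monotonicity. Its formula is thus the trade-off of the loss threshold, which in general is not the optimal one.

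### 3.4 Arbitrary Features

No assumption on the features is needed when the noise is Gaussian or the background leverages are small. Write $h=x^\top(X^\top X)^{-1}x$, and let $h_{\max}$ be the largest diagonal entry of $P=X(X^\top X)^{-1}X^\top$.

**Proposition 3.5 (Any Design).** Let $X$ be any random or deterministic matrix of full column rank. Let the noise be i.i.d. with unit variance and satisfy (A2). Suppose that $\mathbb E[\xi_1F(\xi_1)]=\mathbb E[t(\xi_1)F'(\xi_1)]$ for a square-integrable $t$ and all Lipschitz $F$, and put
$$\varsigma^2=\mathbb E(t(\xi_1)-1)^2+\mathbb E(\psi_1-\xi_1)^2 .$$
Take any $a>0$ in the definitions of Section 3.2, and let $A=\{|h/a-1|\le1/4\}$. Then
$$\eta\le C(K)\Big(\nu\,\mathbb E\big[\mathbf 1_A\big(|h/a-1|+\varsigma\sqrt{h_{\max}}\big)\big]+\mathbb P(A^c)\Big).$$

For a deterministic design, the choice $a=h$ gives $\eta\le C\nu\varsigma\sqrt{h_{\max}}$. In the model of [1], we have $\varsigma=0$ and $\bar h/h\sim\chi^2_{n-p+1}$. Hence $\eta\le C(\nu/\sqrt{n-p}+e^{-(n-p)/C})$ for all $n>p$, which covers the whole regime considered there.

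The proofs for this section are in Appendix C.

## 4 Generalization to Heterogeneous Populations

We now let $X_j$ have covariance $\Sigma_j$ and $\xi_j$ have variance $\sigma_j^2$, as in a sample drawn from several subpopulations. We add a nondegeneracy assumption.

**(A3)** $\Sigma_j\succeq I$, $\sigma_j^2\ge1$, and $\mathbb P(\lambda_{\min}(X^\top X)<n/K)\le Ke^{-n/K}$.

Let $r=(I-P)\xi$ be the vector of background residuals under OUT. Define
$$M=\sum_j\mathbb E[1-P_{jj}]\,\Sigma_j,\qquad N=\sum_j\mathbb E[r_j^2]\,\Sigma_j,\qquad \tilde x=MN^{-1}x,$$
$$a=x^\top M^{-1}x,\qquad \kappa=x^\top N^{-1}x,\qquad b=x^\top M^{-1}NM^{-1}x .$$
In the new reference problem, one observes under OUT a centered Gaussian pair $(U,\tilde U)$ with variances $b,\kappa$ and covariance $a$. Under IN one observes $(U+as,\tilde U+\kappa s)$, where $s=(\varepsilon-U)/(1+a)$. The likelihood ratio, evaluated at $(x^\top w,\tilde x^\top w)$, is
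$$L(w)=(1+a)\exp\{e(w)\,\tilde x^\top w-\kappa\,e(w)^2/2\}.\tag{4}$$
Define $\nu$ and $\eta$ as before.

**Theorem 4.1 (Heterogeneous Data).** Assume (A1)–(A3) and $p\le\gamma n$. There is $C=C(K,\gamma)$ such that $\eta\le C(\nu/\sqrt n+e^{-n/K})$ for every target.

**Lemma 4.2 (Smallest Eigenvalue).** Assume (A1), and suppose that at least $\max\{p/\gamma,n/K\}$ rows share a covariance $\Sigma\succeq I$. Then the probability bound in (A3) holds with $K$ replaced by a constant depending on $(K,\gamma)$.

Under heterogeneity, leverage and structural error no longer suffice. Take $p=2$ and two groups of equal size, with $(\Sigma_j,\sigma_j^2)$ equal to $(\operatorname{diag}(k,1),k)$ and $(\operatorname{diag}(1,k),1)$, where $k\ge1$. Then
$$M/n\to\tfrac{k+1}2I,\qquad N/n\to\tfrac12\operatorname{diag}(k^2+1,2k).$$
For a fixed target with $\varepsilon\ne0$, the standardized reference laws differ by a mean shift $|\varepsilon|\sqrt\kappa/(1+a)$ and a covariance change $O(1/n)$. The advantage is therefore asymptotically proportional to $|\varepsilon|\sqrt\kappa$. The two coordinate vectors have the same population leverage. Yet, with equal $\varepsilon$, the ratio of their advantages tends to $\sqrt{(k^2+1)/(2k)}$, which is unbounded in $k$.

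The proofs for this section are in Appendices A and B.

## 5 Sharpness

In the next two statements the noise is a standardized Gamma variable of shape $3$. This law satisfies (A1) and (A2) and has positive third moment.

**Proposition 5.1 (Optimal Rate).** Let $p=1$, let the features have the same law as the noise, and take $x=1$ and $\varepsilon=\sqrt n$. Then $\sup_\pi|R(\pi)-R^*(\pi)|\ge c/\sqrt n$ for some $c>0$ and all large $n$.

**Proposition 5.2 (The Other Features Must Be Hidden).** Let the features be standard Gaussian and $n=2p$. There are targets, a prior $\pi$ and $c>0$ such that an attacker who also observes $X$ has error at most $R^*(\pi)-c$ for infinitely many $n$.

In particular, Theorem 3.2 does not hold conditionally on the design.

Moment assumptions alone do not suffice either. Let all features and noise variables be uniform signs, with $x$ rational and $\varepsilon$ irrational. Whenever $X$ has full rank, $x^\top w$ is rational under OUT and irrational under IN.

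The proofs for this section are in Appendix D.

## 6 Conclusion

For a broad class of homogeneous non-Gaussian data, leverage and structural error determine the optimal white-box attack on least squares, with a sharp finite-sample error. For heterogeneous data, the noise-weighted leverage $\kappa$ is also needed.

Our results concern the squared loss, $p<n$, and noise independent of the features. We do not treat discrete features with smooth non-Gaussian noise in proportional dimension. Regularized estimators and classification losses are also outside the scope of the proof.

## References

[1] V. Dorseuil, J. Atif, O. Cappé. Assessing per-sample membership inference vulnerability without retraining. arXiv:2602.15919, 2026.

[2] R. Shokri, M. Stronati, C. Song, V. Shmatikov. Membership inference attacks against machine learning models. *IEEE S&P*, 2017.

[3] S. Yeom, I. Giacomelli, M. Fredrikson, S. Jha. Privacy risk in machine learning: analyzing the connection to overfitting. *IEEE CSF*, 2018.

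[4] N. Carlini et al. Membership inference attacks from first principles. *IEEE S&P*, 2022.

[5] A. Sablayrolles et al. White-box vs black-box: Bayes optimal strategies for membership inference. *ICML*, 2019.

[6] A. Suri, X. Zhang, D. Evans. Do parameters reveal more than loss for membership inference? *TMLR*, 2024.

[7] J. Tan, B. Mason, H. Javadi, R. Baraniuk. Parameters or privacy: a provable tradeoff between overparameterization and membership inference. *NeurIPS*, 2022.

[8] J. Tan, D. LeJeune, B. Mason, H. Javadi, R. Baraniuk. A blessing of dimensionality in membership inference through regularization. *AISTATS*, 2023.

[9] A. Azize, D. Basu. Some targets are harder to identify than others: quantifying the target-dependent membership leakage. *AISTATS*, 2025.

[10] T. Michel, D. Basu, E. Kaufmann. Sequential membership inference attacks. arXiv:2602.16596, 2026.

[11] N. El Karoui. On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. *Probab. Theory Related Fields*, 2018.

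[12] H. Cui. Influence diagnostics in high-dimensional M-estimation: precise asymptotics. arXiv:2607.09250, 2026.

[13] T. Courtade, M. Fathi, A. Pananjady. Existence of Stein kernels under a spectral gap, and discrepancy bounds. *Ann. Inst. H. Poincaré Probab. Statist.*, 2019.

[14] I. Nourdin, G. Peccati, Y. Swan. Integration by parts and representation of information functionals. arXiv:1312.5276, 2013.

[15] P. Bellec, C.-H. Zhang. Debiasing convex regularized estimators and interval estimation in linear models. *Ann. Statist.*, 2023.

[16] K. Chaudhuri, C. Monteleoni, A. Sarwate. Differentially private empirical risk minimization. *JMLR*, 2011.

[17] N. Srivastava, R. Vershynin. Covariance estimation for distributions with $2+\varepsilon$ moments. *Ann. Probab.*, 2013.

[18] P. Yaskov. Lower bounds on the smallest eigenvalue of a sample covariance matrix. arXiv:1409.6188, 2014.

[19] D. Chafaï, K. Tikhomirov. On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. *Probab. Theory Related Fields*, 2018.

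[20] G. Kaissis et al. Beyond the calibration point: mechanism comparison in differential privacy. *ICML*, 2024.

[21] L. Devroye, A. Mehrabian, T. Reddad. The total variation distance between high-dimensional Gaussians. arXiv:1810.08693, 2018.

[22] W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, 1971.

## Appendix A. From Integration by Parts to Optimal Attacks

Write $Q=(X^\top X)^{-1}$, $h=x^\top Qx$, $\hat\kappa=\tilde x^\top Qx$, and
$$w_s=Q(X^\top\xi+sx),\qquad s^*=\frac{\varepsilon-x^\top w_0}{1+h}.$$
Then
$$e(w_s)-s=(1+h)(s^*-s).\tag{5}$$
Under OUT, $w=w_0$. Under IN, the normal equations give $w=w_{e(w)}$, so $w=w_{s^*}$.

Let $\mathbb E_\xi$ be expectation given $X$, and let $\|Y\|_*=\mathbb E[(\mathbb E_\xi Y^2)^{1/2}]$. A *test function* is bounded and $C^1$, with bounded gradient.

We treat both reference problems together. In Section 3, $\tilde x=x$ and $b=\kappa=a$, so that (4) is (2). Choose $W\in\mathbb R^{p\times d}$ with $d\le2$, and vectors $\mathsf x,\tilde{\mathsf x}$ spanning $\mathbb R^d$, such that
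$$x=W\mathsf x,\quad \tilde x=W\tilde{\mathsf x},\quad |\mathsf x|^2=b,\quad \mathsf x^\top\tilde{\mathsf x}=a,\quad |\tilde{\mathsf x}|^2=\kappa .$$
In Section 3 take $W=x/\sqrt a$. In Section 4 take as columns a basis of $\operatorname{span}(x,\tilde x)$ that is orthonormal for $M^{-1}NM^{-1}$.

Put $Z=W^\top w_0$ and $Z^*\sim\mathcal N(0,I_d)$, and write $L(w)=\Lambda(W^\top w)$. The reference problem compares $Z^*$ with its image under $z\mapsto z+\tilde{\mathsf x}(\varepsilon-\mathsf x^\top z)/(1+a)$. The inverse map is $z\mapsto z-(\varepsilon-\mathsf x^\top z)\tilde{\mathsf x}$, with Jacobian $1+a$. The likelihood ratio is therefore $\Lambda$, and
$$R^*(\pi)=\mathbb E\min\{\pi\Lambda(Z^*),1-\pi\}.$$

**Lemma A.1 (Reduction).** Let $a,b,\kappa>0$ be within a factor $C_0$ of each other. Let $\Omega$ be an event determined by $X$ on which $Q$ is bounded and $\mathbb E_\xi|Z|^4\le C_0$. If $\nu=1$, suppose also that $|h/a-1|\le1/4$ and $|\hat\kappa/\kappa-1|\le1/4$ on $\Omega$.

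Let $\chi=\chi(X)\in[0,1]$ and random variables $\mathcal E_0,\mathcal E_1,\mathcal G_l$ vanish off $\Omega$. Suppose that, for all test functions $f,F$, all $s\in\mathbb R$ and all $l\le d$,
$$\mathbb E[\chi\nabla f(w_s)^\top Qx]=\mathbb E\big[f(w_s)\{\chi(\tilde x^\top w_s-\kappa s)+\mathcal E_0+s\mathcal E_1\}\big],\tag{6}$$
$$\mathbb E[\chi(\partial_lF(Z)-Z_lF(Z))]=\mathbb E[\mathcal G_lF(Z)].\tag{7}$$
If $\|\mathcal E_0\|_*/\sqrt a$, $\|\mathcal E_1\|_*/a$, $\|\mathcal G_l\|_*$ and $\mathbb E[\chi|h/a-1|]$ are at most $\delta$, then
$$\eta\le C(C_0)\big(\nu\delta+\mathbb E[1-\chi]\big).$$

*Proof.* **Step 1: an exact identity.** Let $\ell_s(w)=\exp(s\tilde x^\top w-\kappa s^2/2)$, so that $L(w)=(1+a)\ell_{e(w)}(w)$. For smooth compactly supported $f$ with $|f|\le1$, set
$$F_s=\frac{fL}{(1+L)\ell_s},\qquad J(s,w)=H(e(w)-s)-H(-s).$$
Here $H$ is a smooth nondecreasing function equal to $\mathbf 1_{(0,\infty)}$ outside a small interval around zero. The function $\Psi=F_sJ$ is smooth with compact support in $(s,w)$.

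We have $\int\frac d{ds}\Psi(s,w_s)\,ds=0$. Multiply by $\chi$, take expectations and apply (6) to $\Psi(s,\cdot)$. Since $\partial_sF_s=-(\tilde x^\top w-\kappa s)F_s$,
$$0=\int\mathbb E\big[\chi F_s(w_s)(\partial_sJ)(s,w_s)+\Psi(s,w_s)(\mathcal E_0+s\mathcal E_1)\big]\,ds.$$
Let the interval shrink to zero. By (5) and dominated convergence,
$$\mathbb E\Big[\chi\,\frac{1+a}{1+h}\,\frac f{1+L}(w_{s^*})\Big]-\mathbb E\Big[\chi\,\frac{fL}{1+L}(w_0)\Big]=\mathbb E\int_0^{s^*}F_s(w_s)(\mathcal E_0+s\mathcal E_1)\,ds.$$
Put $m_s=\min\{1,L(w_s)\}/\ell_s(w_s)$. Taking the supremum over $f$ gives
$$\mathcal D\le2\,\mathbb E[1-\chi]+\mathbb E\frac{\chi|h-a|}{1+h}+\mathbb E\mathcal I,\qquad \mathcal I=\Big|\int_0^{s^*}m_s(|\mathcal E_0|+|s||\mathcal E_1|)\,ds\Big|.\tag{8}$$

**Step 2: bounding (8).** If $s$ lies between $0$ and $s^*$, then by (5) it lies between $0$ and $e=e(w_s)$. Concavity of $t\mapsto\log\ell_t(w_s)$ gives $\ell_s\ge\min\{1,\ell_e\}$ at $w_s$. Hence $m_s\le1+a$.

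Suppose $\nu<1$. Then $a\le\nu<1$, and $(\mathbb E_\xi|s^*|^4)^{1/4}\le C\nu/\sqrt a$ on $\Omega$. Conditional Cauchy–Schwarz gives $\mathbb E\mathcal I\le C\nu\delta$. The middle term of (8) is at most $a\delta\le\nu\delta$.

Suppose $\nu=1$. The middle term is then at most $4\delta/3$. Work on $\Omega$ and put $S=\sqrt\kappa\,s$. We have
$$\log\ell_s(w_s)=s\tilde x^\top w_0+s^2(\hat\kappa-\kappa/2)\ge S^2/4-|S||Z|.$$
Thus $m_s\le\exp(-S^2/8)$ when $|S|\ge8|Z|$. When $|S|<8|Z|$, we have $|\tilde x^\top w_s-\kappa s|\le3\sqrt\kappa|Z|$. With $\zeta=\sqrt\kappa(1+h)(s^*-s)$,
$$\log\frac{\ell_e}{\ell_s}(w_s)=(e-s)(\tilde x^\top w_s-\kappa s)-\frac\kappa2(e-s)^2\le3|Z||\zeta|-\frac{\zeta^2}2 .$$
So $m_s\le(1+a)\min\{1,\exp(3|Z||\zeta|-\zeta^2/2)\}$. The integral of this minimum in $\zeta$ is at most $C(1+|Z|)$. Also $|dS|=|d\zeta|/(1+h)$ and $(1+a)/(1+h)\le4/3$.

Together, the two ranges give $\int m_s(1+|S|)\,|dS|\le C(1+|Z|^2)$. Therefore
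$$\mathcal I\le C(1+|Z|^2)\big(|\mathcal E_0|/\sqrt\kappa+|\mathcal E_1|/\kappa\big),$$
and $\mathbb E\mathcal I\le C\delta$. In both cases $\mathcal D$ satisfies the claimed bound.

**Step 3: the law of $Z$.** Let $g$ be smooth and compactly supported, with $|g|\le1+|z|^2$. For $d=2$, put $\bar g(z_2)=\mathbb Eg(Z_1^*,z_2)$ and take the bounded solutions of the univariate Stein equations
$$\partial_1F_1-z_1F_1=g-\bar g,\qquad \partial_2F_2-z_2F_2=\bar g-\mathbb Eg(Z^*).$$
For $d=1$ one equation suffices. The solution with centered right side $k$ is $\Phi'(z)^{-1}\int_{-\infty}^zk\,\Phi'$, where $\Phi$ is the standard normal distribution function. This formula and Mills' inequality show that the $F_l$ are test functions with $|F_l|\le C(1+|z|^2)$. By (7),
$$\big|\mathbb E[\chi(g(Z)-\mathbb Eg(Z^*))]\big|\le C\delta .$$
This bounds a weighted total variation norm, so it extends to all measurable $g$ with $|g|\le1+|z|^2$.

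Now take $g=\min\{\pi\Lambda,1-\pi\}-\min\{\pi,1-\pi\}$. Then $|g|\le\min\{1,|\log\Lambda|\}$. If $\nu<1$, we have $\sqrt\kappa|\varepsilon-\mathsf x^\top z|\le C\nu(1+|z|)$, so $|g|\le C\nu(1+|z|^2)$. This also holds trivially if $\nu=1$. Hence
$$|\mathbb Eg(Z)-\mathbb Eg(Z^*)|\le C\nu\delta+2\,\mathbb E[1-\chi].$$
Item 2 of Lemma 3.1, whose proof holds for any positive $L$, completes the argument. ∎

## Appendix B. Proofs for Section 4

Constants depend only on $(K,\gamma)$. We use without comment the consequences $\mathbb E(c^\top\xi)^4\le C|c|^4$ and $\operatorname{Var}(\xi^\top A\xi)\le C\|A\|_F^2$ of (A2).

### B.1 Integration by Parts in the Noise

**Lemma B.1.** Let $V_1,\dots,V_n$ be polynomials in $\xi$ of degree at most two, and put $\nabla^*V=\sum_j(\psi_jV_j-\partial_jV_j)$. For test functions $F$,
$$\mathbb E[V^\top\nabla F(\xi)]=\mathbb E[F(\xi)\nabla^*V],\qquad \mathbb E(\nabla^*V)^2\le C\,\mathbb E|V|^2 .$$

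*Proof.* As a function of $\xi_j$, the product $g_jV_jF$ is integrable with integrable derivative. This gives the identity.

Fix the other coordinates, and let $c\in\mathbb R^3$ be the coefficients of $V_j$ as a polynomial in $\xi_j$. Write $\mathbb E_j$ for expectation over $\xi_j$. By (A2), $A_j=\psi_jV_j-\partial_jV_j$ satisfies $\mathbb E_jA_j=0$ and $\mathbb E_jA_j^2\le C|c|^2$.

The density $g_j$ is at most $\int|g_j'|\le\sqrt K$, and it gives mass at least $1/2$ to $\{|t|\le(2K)^{1/4}\}$. On this interval, the measure of $\{|V_j|\le\zeta|c|\}$ tends to zero with $\zeta$, uniformly in $c\neq0$. Hence $|c|^2\le C\mathbb E_jV_j^2$, and so $\mathbb EA_j^2\le C\mathbb EV_j^2$.

The Hoeffding decomposition $A_j=\sum_SA_{j,S}$ involves only sets with $j\in S$ and $|S|\le3$. By orthogonality,
$$\mathbb E\Big(\sum_jA_j\Big)^2=\sum_S\mathbb E\Big(\sum_{j\in S}A_{j,S}\Big)^2\le3\sum_j\mathbb EA_j^2 .\qquad∎$$

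### B.2 Integration by Parts in the Features

Fix a unit vector $u$. By (A1), $\Sigma_j\preceq KI$ and
$$|\mathbb E[u^\top X_jF(X_j)]|\le K\,(\mathbb E|\nabla F(X_j)|^2)^{1/2}.$$
As in [13], the Riesz representation theorem gives $\tau_j=\tau_j(X_j)\in\mathbb R^p$ such that, for Lipschitz $F$,
$$\mathbb E[u^\top X_jF(X_j)]=\mathbb E[\tau_j^\top\nabla F(X_j)],\qquad \mathbb E|\tau_j|^2\le K^2 .\tag{9}$$
Linear $F$ give $\mathbb E\tau_j=\Sigma_ju$. Write $D_j=\tau_j^\top\nabla_{X_j}$ and $T^2=n^{-1}\sum_j|\tau_j|^2$, so that $\mathbb ET^2\le K^2$.

Put $\Pi=I-P$, $\mu_j=\Pi_{jj}$ and $\rho_j=\mathbb E_\xi r_j^2=(\Pi\operatorname{diag}(\sigma_i^2)\Pi)_{jj}$. Since $\sum_j\mu_j=n-p$ and $\mu_j\le\rho_j\le K\mu_j$, all eigenvalues of $M$ and $N$ are of order $n$. Thus $a,b,\kappa\asymp|x|^2/n$, and the eigenvalues of $W^\top W$ are of order $n$.

Let $\chi_0$ be the piecewise linear function of $\sigma_{\min}(X)$ that is $0$ below $\frac12\sqrt{n/K}$ and $1$ above $\sqrt{n/K}$. By (A3), $\mathbb P(\chi_0<1)\le Ke^{-n/K}$. On $\{\chi_0>0\}$ we have $\|Q\|\le C/n$. For a perturbation $E$ of $X$ with $\|E\|_F=1$,
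$$dQ=-Q(E^\top X+X^\top E)Q,\qquad dP=\Pi EQX^\top+XQE^\top\Pi .$$
Since $\|XQ\|=\|Q\|^{1/2}$, on $\{\chi_0>0\}$ we get
$$\|dQ\|\le Cn^{-3/2},\qquad \|dP\|\le Cn^{-1/2}.\tag{10}$$

Call $\chi$ *admissible* if $0\le\chi\le\chi_0$ and $\chi$ is $C/\sqrt n$-Lipschitz in $X$. For such $\chi$, define $c\in\mathbb R^n$ by
$$c_j=D_j\chi-\chi X_j^\top Q\tau_j .$$
Then $|c|\le CT$. Because $X$ has a density, $c=0$ almost surely on $\{\chi=0\}$.

**Lemma B.2 (Deterministic Equivalents).** For unit vectors $u,z$,
$$\mathbb E\Big|\sum_j\mu_j\tau_j-Mu\Big|+\mathbb E\Big|\sum_j\rho_j\tau_j-Nu\Big|\le C\sqrt n,\tag{11}$$
$$\mathbb E\big[\chi_0^2\,(u^\top MQz-u^\top z)^2\big]\le C/n.\tag{12}$$

*Proof.* Let $\omega_j$ denote $\mu_j$ or $\rho_j$. It is bounded, and $\chi_0\omega_j$ is $C/\sqrt n$-Lipschitz by (10). The Poincaré inequality tensorizes over the rows. Together with (A3), it gives $\operatorname{Var}\omega_j\le C/n$. By Cauchy–Schwarz and by independence, respectively,
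$$\mathbb E\Big|\sum_j(\omega_j-\mathbb E\omega_j)\tau_j\Big|\le C\sqrt n,\qquad \mathbb E\Big|\sum_j\mathbb E[\omega_j](\tau_j-\Sigma_ju)\Big|^2\le Cn .$$
This proves (11).

The variable $\chi_0(u^\top MQz-u^\top z)$ is also $C/\sqrt n$-Lipschitz, so its variance is at most $C/n$. For its mean, use $\sum_jX_jX_j^\top Q=I$ and (9). With $c$ defined from $\chi_0$,
$$u^\top z\,\mathbb E\chi_0=\sum_j\mathbb E\,D_j(\chi_0X_j^\top Qz)=\mathbb E\Big[\chi_0\Big(\sum_j\mu_j\tau_j\Big)^\top Qz+c^\top XQz\Big].$$
By (11) and $|c|\le CT$, the right side is $\mathbb E[\chi_0u^\top MQz]+O(n^{-1/2})$. ∎

The next lemma is the key step. Its remainders multiply $f$ and not $\nabla f$, which is what allows arbitrary attacks.

**Lemma B.3 (Score Identity).** Let $\chi$ be admissible and $u\in\mathbb R^p$. There are random variables $\mathcal R_0,\mathcal R_1$, vanishing on $\{\chi=0\}$, such that for all $s$ and all test functions $f$,
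$$\mathbb E[\chi\nabla f(w_s)^\top QNu]=\mathbb E\big[f(w_s)\{\chi\,u^\top Mw_0+\mathcal R_0+s\mathcal R_1\}\big].$$
They satisfy $\|\mathcal R_0\|_*\le C|u|$ and $\|\mathcal R_1\|_*\le C|u||x|/\sqrt n$.

*Proof.* By homogeneity take $|u|=1$. Put $v=XQx$. Differentiation gives
$$D_jw_s=Q\{(r_j-sv_j)\tau_j-(\tau_j^\top w_s)X_j\},\qquad D_jr_j=-\mu_j\tau_j^\top w_0-r_jX_j^\top Q\tau_j .$$
The function $\chi r_jf(w_s)$ is Lipschitz in $X$, with constant $O(1+|\xi|^2)$. Since $X^\top r=0$, (9) gives $\sum_j\mathbb E\,D_j(\chi r_jf(w_s))=0$. Expanding,
$$\mathbb E\big[\chi\nabla f(w_s)^\top Q(Nu+B_0+sB_1)\big]=\mathbb E\big[f(w_s)(\chi u^\top Mw_0+A)\big],\tag{13}$$
where
$$\begin{aligned}
A&=\chi\Big(\sum_j\mu_j\tau_j-Mu\Big)^\top w_0-c^\top r,\\
B_0&=\Big(\sum_j\rho_j\tau_j-Nu\Big)+\sum_j(r_j^2-\rho_j)\tau_j-\sum_jr_j(\tau_j^\top w_0)X_j,\\
B_1&=-\sum_jr_jv_j\tau_j-\sum_jr_j(\tau_j^\top Qx)X_j .
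\end{aligned}$$

We bound these terms on $\{\chi>0\}$. There, $|XQz|^2\le C|z|^2/n$ for $z\in\mathbb R^p$, and $|XQ\sum_jk_jX_j|=|Pk|\le|k|$ for $k\in\mathbb R^n$.

First, (11) and $|c|\le CT$ give $\|A\|_*\le C$. Likewise, $XQ$ times the first term of $B_0$ has expected norm at most $C$.

The $l$-th coordinate of the second term of $B_0$ is a centered quadratic form in $\xi$, with matrix $\Pi\operatorname{diag}((\tau_{jl})_j)\Pi$. Its conditional variance is at most $C\sum_j\tau_{jl}^2$. Summing over $l$ gives the first bound below. The other three follow from the moment bounds for linear forms:
$$\begin{aligned}
\mathbb E_\xi\Big|XQ\sum_j(r_j^2-\rho_j)\tau_j\Big|^2&\le CT^2,\\
\mathbb E_\xi\sum_jr_j^2(\tau_j^\top w_0)^2&\le C\sum_j|XQ\tau_j|^2\le CT^2,\\
\mathbb E_\xi\Big|XQ\sum_jr_jv_j\tau_j\Big|^2&\le\frac Cn\sum_jv_j^2|\tau_j|^2\le CT^2|x|^2/n,\\
\mathbb E_\xi\sum_jr_j^2(\tau_j^\top Qx)^2&\le CT^2|x|^2/n .
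\end{aligned}$$
Thus $\|\chi|XQB_0|\|_*\le C$ and $\|\chi|XQB_1|\|_*\le C|x|/\sqrt n$.

Finally, $\nabla_\xi[f(w_s)]=XQ\nabla f(w_s)$, so
$$\nabla f(w_s)^\top QB_i=(XQB_i)^\top\nabla_\xi[f(w_s)].$$
Given $X$, the vector $XQB_i$ is a polynomial in $\xi$ of degree at most two. Lemma B.1 turns (13) into the claim, with
$$\mathcal R_0=A-\chi\nabla^*(XQB_0),\qquad \mathcal R_1=-\chi\nabla^*(XQB_1).\qquad∎$$

### B.3 Proof of Theorem 4.1 (Heterogeneous Data)

We verify Lemma A.1 with $\delta=C/\sqrt n$. Apply (12), by homogeneity, with $z=x$ and $u=M^{-1}x$ or $u=N^{-1}x$. This gives
$$\mathbb E\big[\chi_0(|h/a-1|+|\hat\kappa/\kappa-1|)\big]\le C/\sqrt n.\tag{14}$$
If $\nu<1$, take $\chi=\chi_0$. If $\nu=1$, take
$$\chi=\chi_0\,(1-4|h/a-1|)_+\,(1-4|\hat\kappa/\kappa-1|)_+ ,$$
which is admissible by (10). In both cases (14) gives $\mathbb E[1-\chi]\le Ke^{-n/K}+C\nu/\sqrt n$. On $\Omega=\{\chi>0\}$ we have $\mathbb E_\xi|Z|^4\le C(\operatorname{tr}W^\top QW)^2\le C$.

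For (6), use Lemma B.3 with $u=N^{-1}x$, whose norm is of order $\sqrt{a/n}$. Since $\tilde x^\top w_0=\tilde x^\top w_s-s\hat\kappa$, we may take
$$\mathcal E_0=\mathcal R_0,\qquad \mathcal E_1=\mathcal R_1+\chi(\kappa-\hat\kappa).$$
The required bounds follow from Lemma B.3 and (14).

For (7), use Lemma B.3 with $s=0$, $f(w)=F(W^\top w)$ and $u=M^{-1}W_l$, where $W_l$ is the $l$-th column of $W$. Then $|u|\asymp n^{-1/2}$, and
$$\mathbb E[\chi(\partial_lF(Z)-Z_lF(Z))]=\mathbb E[\mathcal R_0F(Z)]-\mathbb E[\chi\,\Delta_l^\top\nabla F(Z)],$$
where $\Delta_l=W^\top(Q-M^{-1})NM^{-1}W_l$. Applying (12) to the vectors $M^{-1}W_k$ and $NM^{-1}W_l$ gives $\mathbb E[\chi^2|\Delta_l|^2]\le C/n$.

Put $V=XW(W^\top W)^{-1}\Delta_l$, a function of $X$ alone. Then $V^\top\nabla_\xi[F(Z)]=\Delta_l^\top\nabla F(Z)$. Since $\mathbb E\|XW(W^\top W)^{-1}\|_F^2\le C$, Cauchy–Schwarz gives $\mathbb E[\chi|V|]\le C/\sqrt n$. By Lemma B.1, (7) holds with $\mathcal G_l=\mathcal R_0-\chi\nabla^*V$, and $\|\mathcal G_l\|_*\le C/\sqrt n$. ∎

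### B.4 Proof of Lemma 4.2 (Smallest Eigenvalue)

Keep the $m$ rows with common covariance and whiten them. This increases neither the Poincaré constant nor the smallest eigenvalue. Fix $\omega\in(0,1)$ with $(1-\omega)^2>\gamma$, and a large constant $\varphi$.

Start from $G=0$ and $l=-p/\varphi$, and maintain $B=(G-lI)^{-1}\succ0$. Initially $\operatorname{tr}B=\varphi$. For each row $X_j$, perform two operations.

First, if $\|B\|>\omega$, decrease $l$ by $1/\omega$. This makes $\|B\|\le\omega$ and lowers $\operatorname{tr}B$ by at least $\omega/2$.

Second, put $q_1=X_j^\top BX_j$ and $q_2=X_j^\top B^2X_j/\operatorname{tr}B^2$. Add $X_jX_j^\top$ to $G$, and increase $l$ by
$$d_j=\frac{(1-\omega)^2q_2}{1+q_1+q_2}\in[0,1].$$
The increase of $l$ alone multiplies each eigenvalue of $B$ by a factor in $[1,(1-\omega)^{-1}]$. By the Sherman–Morrison formula, the second operation therefore changes $\operatorname{tr}B$ by at most
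$$\Big(\frac{d_j}{1-\omega}-\frac{(1-\omega)q_2}{1+q_1}\Big)\operatorname{tr}B^2\le0 .$$
So the trace never increases, and $l$ is decreased at most $2\varphi/\omega$ times.

Given the past, $\mathbb Eq_2=1$ and $\mathbb Eq_1\le\varphi$. By (A1), $\operatorname{Var}q_1\le4K\varphi$ and $\operatorname{Var}q_2\le4K$. Cauchy–Schwarz then gives
$$\mathbb Ed_j\ge\frac{(1-\omega)^2}{\mathbb E[q_2(1+q_1+q_2)]}\ge\frac{(1-\omega)^2}{\varphi+4K\sqrt\varphi+4K+2}.$$
For $\varphi$ large, the right side equals $\gamma/\varphi+2c_0$ with $c_0>0$. By Azuma's inequality and $p\le\gamma m$, outside an event of probability $e^{-c_0^2m/2}$,
$$\lambda_{\min}(G)\ge-\frac p\varphi+\sum_jd_j-\frac{2\varphi}{\omega^2}\ge c_0m-\frac{2\varphi}{\omega^2}.$$
Since $m\ge n/K$, the claim follows. Small $n$ are absorbed in the constant. ∎

## Appendix C. Proofs for Section 3

### C.1 Proof of Lemma 3.1

Let $k=|q_{\rm in}-Lq_{\rm out}|/(1+L)$. We bound the integrands in items 1 and 2 by $k$.

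Where $\pi L\le1-\pi$, we have $\pi\le1/(1+L)$. The attack incurs $\pi q_{\rm in}$, which is within $k$ of $\pi Lq_{\rm out}\le(1-\pi)q_{\rm out}$. Both bounds follow. Where $\pi L>1-\pi$, both differences equal
$$\big((1-\pi)q_{\rm out}-\pi q_{\rm in}\big)_+\le\frac{1-\pi}L(Lq_{\rm out}-q_{\rm in})_+\le k .$$

For item 3, convex duality gives $\beta(\alpha)=\sup_{0<\pi\le1}\{R(\pi)-(1-\pi)\alpha\}/\pi$. Substitute $R\ge R^*-\eta$, and then exchange the two problems. ∎

### C.2 Proof of Theorem 3.2 and Corollary 3.3

Lemma 4.2 gives (A3) after enlarging $K$. Here $\rho_j=\mu_j$, so $M=N=(n-p)I$. Hence $\tilde x=x$ and $b=\kappa=a=\bar h/(n-p)$. Theorem 4.1 then gives Theorem 3.2.

By [21, Theorem 1.3], the total variation distance between $\mathcal N(m_1,v_1)$ and $\mathcal N(m_2,v_2)$ is, up to absolute factors,
$$\min\{1,\ |v_1-v_2|/v_1+|m_1-m_2|/\sqrt{v_1}\}.$$
With the IN law of (1) listed first, the two terms are $2a+a^2$ and $|\varepsilon|\sqrt a$. So $\mathrm{Adv}^*\asymp\nu$, and the relative error bound follows from Theorem 3.2. Finally, $1-(1+a)^{-2}\asymp\min\{1,a\}$, which gives $\nu\asymp\min\{1,\sqrt\Gamma\}$. ∎

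### C.3 Proof of Proposition 3.4

The superlevel sets of (2) are intervals centered at $\varepsilon/(2+a)$. The law of $L$ has no atoms, so the most powerful test at each level is unique almost everywhere. A loss threshold is an interval centered at $0$, and is therefore suboptimal if $\varepsilon\ne0$.

The likelihood ratio of $|e|$ at $t\ge0$ is
$$(1+a)\exp\{-(1+a/2)t^2\}\,\frac{\cosh((1+a)\varepsilon t/a)}{\cosh(\varepsilon t/a)}.$$
Its logarithm is $\log(1+a)+(1+a/2)(\varepsilon^2/a-1)t^2+O(t^4)$. If $\varepsilon^2>a$, the ratio increases near $0$, while it tends to zero at infinity. For small $t$, the set $\{|e|\le t\}$ is thus not a superlevel set. ∎

### C.4 Proof of Proposition 3.5

Put $v=XQx$ and $t_j=t(\xi_j)$, so that $\mathbb Et_j=1$. Since $x^\top w_0=v^\top\xi$ and $\nabla_\xi[f(w_s)]$ lies in the range of $P$,
$$\mathbb E_\xi[x^\top w_0f(w_s)]=\mathbb E_\xi[\nabla f(w_s)^\top Qx]+\sum_{i,j}P_{ij}v_j\,\mathbb E_\xi\big[(t_j-1)\partial_{\xi_i}f(w_s)\big].$$
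For $i\ne j$, integrate by parts using $\psi_i$. For $i=j$, use the defining properties of $t_j$ and $\psi_j$. The double sum becomes $\mathbb E_\xi[Sf(w_s)]$, where
$$S=\sum_{i\ne j}P_{ij}v_j(t_j-1)\psi_i+\sum_jP_{jj}v_j(\xi_j-\psi_j).$$
Terms with different index sets $\{i,j\}$ are orthogonal. Hence
$$\mathbb E_\xi S^2\le C\varsigma^2\sum_{i,j}P_{ij}^2v_j^2\le C\varsigma^2h_{\max}h .$$

Let $\Omega=A\cap\{\|Q\|\le k\}$ and $\chi=\mathbf 1_\Omega$. On $\Omega$ we have $\mathbb E_\xi Z^4\le C(h/a)^2\le C$. Identities (6) and (7) hold with
$$\mathcal E_0=-\chi S,\qquad \mathcal E_1=\chi(a-h),\qquad \mathcal G_1=\chi\{(a/h-1)Z-\sqrt a\,S/h\}.$$
Apply Lemma A.1 and let $k\to\infty$. ∎

## Appendix D. Proofs for Section 5

Write $m_3=\mathbb E\xi_1^3>0$.

### D.1 Proof of Proposition 5.1

Let $S=n^{-1/2}\sum_jX_j\xi_j$. The attack that declares IN when $w>0$ has false positive rate $\mathbb P(S>0)$ and false negative rate $\mathbb P(S\le-1)$. The summands are nonlattice, with mean zero, variance one and third moment $m_3^2$. The Edgeworth expansion [22, Section XVI.4] gives
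$$\mathbb P(S\le t)=\Phi(t)+\frac{m_3^2}{6\sqrt n}(1-t^2)\Phi'(t)+o(n^{-1/2}).$$
The two rates are thus $1/2-c/\sqrt n+o(n^{-1/2})$ and $\Phi(-1)+o(n^{-1/2})$, with $c>0$.

Here $a=1/(n-1)$. After an affine change of variable, the reference laws are within $O(1/n)$ in total variation of $\mathcal N(0,1)$ and $\mathcal N(1,1)$. For this last pair and prior odds $\pi/(1-\pi)=\exp(1/2)$, the Bayes test has rates $1/2$ and $\Phi(-1)$. Hence $R(\pi)\le R^*(\pi)-c'/\sqrt n$ for large $n$. ∎

### D.2 Proof of Proposition 5.2

Take $|x|=1$ and $\varepsilon=\mu/\sqrt a$, with $\mu$ fixed. Let $\bar v=XQx/\sqrt h$. By rotation invariance, $\bar v$ is uniform on the sphere and $P_{jj}\sim\mathrm{Beta}(p/2,p/2)$. Therefore $\max_j|\bar v_j|\to0$ and $\max_j|P_{jj}-1/2|\to0$ in probability. Also $h/a\to1$ in probability.

Knowing $X$, the attacker can compute
$$Z_n=\bar v^\top Xw,\qquad Y_n=\sum_j\bar v_j\{(Xw)_j^2-P_{jj}\}.$$
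Under OUT, $Xw=P\xi$. Then $Z_n=\bar v^\top\xi$ converges in law to $\mathcal N(0,1)$ and has bounded fourth moment. The variable $Y_n$ is a centered quadratic form whose matrix $P\operatorname{diag}(\bar v)P$ has Frobenius norm at most one, so $\mathbb EY_n^2\le C$. Moreover,
$$\mathbb E[Z_nY_n]=m_3\,\mathbb E\sum_{i,j}P_{ij}^2\bar v_i\bar v_j=m_3\,\mathbb E\sum_jP_{jj}^2\bar v_j^2\longrightarrow\frac{m_3}4 .$$
The off-diagonal terms vanish because changing the sign of row $i$ changes the sign of $\bar v_i$ only.

Along a subsequence, $(Z_n,Y_n)$ converges in law to a pair $(Z_\infty,Y_\infty)$. By uniform integrability, $\mathbb E[Z_\infty Y_\infty]=m_3/4$.

Under IN, $Xw=P\xi+t\bar v$, where $t=s^*\sqrt h\to\mu$ in probability. This adds $t$ to $Z_n$. It adds $2t\sum_j\bar v_j^2(P\xi)_j+t^2\sum_j\bar v_j^3$ to $Y_n$, which tends to zero in probability. The limit under IN is thus $(Z_\infty+\mu,Y_\infty)$.

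Suppose that, for all $\mu$ and $\pi$, this limiting problem has the same Bayes error as its first coordinate alone. Bayes errors determine the law of the posterior under equal priors. The posterior given both coordinates would then have the same law as its conditional expectation given the first, so the two would be equal. The likelihood ratio would be $\exp(\mu Z_\infty-\mu^2/2)$.

The second coordinate has the same law under both hypotheses. We would therefore have $\mathbb E[\exp(\mu Z_\infty-\mu^2/2)\mid Y_\infty]=1$ for all $\mu$, and so $\mathbb E[Z_\infty\mid Y_\infty]=0$. This contradicts $m_3>0$.

Hence, for some $\mu$ and $\pi$, a test based on both coordinates strictly beats the Gaussian shift problem, whose Bayes error is $\lim R^*(\pi)$. Approximate this test by a continuous one with values in $[0,1]$. Weak convergence then transfers the strict gain to all large $n$ in the subsequence. ∎
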